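# Sharp Convergence Orders of Stable Decoupled Discretizations for Elliptic Optimal Control Problems with $L^1$-Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods for elliptic optimal control problems with $L^1$-control cost and box constraints are cheap when the control cost is discretized as a sum of $N$ scalar convex functions. We determine how accurate such a decoupled discretization can be if it is chosen independently of the data and is uniformly strongly convex. We consider a fixed positive Tikhonov parameter, smooth coefficients and convex polyhedral domains in dimension $n=2,3$. Orders refer to the $L^2$-error of the adjoint state in powers of $N^{-1/n}$, apart from the error of the linear elliptic solver. With no assumption on the switching set, the best mean-square order is exactly $(n+3)/2$. A randomized quadrature attains it for $H^1$ data, and no choice of basis functions and scalar costs exceeds it, even for smooth states and adjoint states. For data in $H^3\times H^1$ whose adjoint state has nonvanishing gradient on the switching set, the supremum of the attainable orders is $11/2$. Every smaller order is reached deterministically on quasi-uniform meshes by a monotone modification of the soft thresholding operator. For both constructions, the ADMM has an explicit thresholding step and a mesh-independent linear rate.

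**Keywords:** optimal control problems; sparse regularization; nodal quadrature; order barrier; ADMM

**MSC:** 49M41; 49M25; 65N15; 41A46

## 1. Introduction

An $L^1$-control cost makes the optimal control vanish on part of the domain, which is useful for placing actuators [1]. We study the problem

$$
\begin{cases}
\displaystyle\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\\[1mm]
\text{s.t.}\quad Ly=u+y_r\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega.
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polygon or polyhedron, and $\alpha,\beta>0$ and $a<0<b$ are fixed. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The operator

$$
Ly=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}y_{x_i})+c_0y
$$

is symmetric and uniformly elliptic, with $a_{ij},c_0\in C^\infty(\bar\Omega)$ and $c_0\ge0$.

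The alternating direction method of multipliers (ADMM) is attractive for (1) because its nonsmooth subproblem is solved by pointwise thresholding. To retain this property after discretization, Song et al. [2] and, in a multilevel algorithm, Chen et al. [3] replace norms by nodal quadrature formulas. This raises a basic question: how much accuracy must be given up in order to decouple the control cost?

Wachsmuth and Wachsmuth [4] proved order one for nodal quadrature of the $L^1$-norm. Order one was also obtained by Casas et al. [5], who apply quadrature to both norms of the control, and by Song et al. [6] for a discretization derived from the dual problem. For box constraints, Meyer and Rösch [7] obtained order two for post-processed piecewise constant controls, under an assumption on the active set. The closest work is that of Rösch and Wachsmuth [8]. Their higher-order mass lumping reaches orders up to four on meshes that are locally refined for the problem at hand. Variational discretization [9] avoids quadrature, but it is not decoupled and requires integration over regions bounded by level sets; see [10]. To our knowledge, neither an order above two nor a sharp general limit has been established for decoupled discretizations chosen independently of the data.

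In this paper, we allow arbitrary basis functions and an arbitrary convex scalar cost for each unknown. We require that they do not depend on $y_d,y_r$, and that the discrete cost is uniformly strongly convex in $L^2(\Omega)$, which we call stability. With $N$ unknowns, *order $\gamma$* means that the root-mean-square $L^2$-error of the adjoint state is $O(N^{-\gamma/n})$ when the linear elliptic equations are solved exactly. The control recovered by thresholding then has at least the same order. Our contributions are the following.

- **Arbitrary switching sets.** A randomized quadrature with positive weights has order $(n+3)/2$ for all $y_d,y_r\in H^1(\Omega)$ (Theorem 1). No stable decoupled discretization, deterministic or random, has a higher order on all problems with smooth state and adjoint state (Theorem 3).
- **Regular switching sets.** Suppose that $y_d\in H^3(\Omega)$, $y_r\in H^1(\Omega)$, and that the gradient of the adjoint state does not vanish on the switching set. Quadrature alone is still limited to order $(n+3)/2$, uniformly on bounded classes of such problems. A change of the thresholding function gives every order below $11/2$ while preserving convexity, the bounds and the sparsity threshold (Theorem 2). No data-independent control space gives a uniform order above $11/2$. Both limits are proved in Theorem 4.

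Several tools come from other fields. The exponent $(n+3)/2$ is known from the approximation of zonoids by zonotopes [11,12]. Our random rule combines stochastic quadrature [13], random rotations [14] and the projection of spherical rules to simplices [15]. Moment conditions for regularized discontinuous integrands were studied by Tornberg [16]; we impose them on one side of each kink, which keeps the discrete problem convex. The first lower bound uses the Gegenbauer analysis of ridge functions [17], which was applied to radial functions in [18].

Section 2 introduces the discretizations and the ADMM. Section 3 proves the error estimates. Section 4 constructs examples that give the matching lower bounds, and Section 5 concludes the paper.

## 2. Decoupled Discretizations and an ADMM Algorithm

Let $S:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$ be the solution operator of $L$. It is bounded [19] and self-adjoint on $L^2(\Omega)$. Put $G=S^2$. The unique solution of (1) is characterized by [1]

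$$
y^*=S(u^*+y_r),\qquad p^*=S(y_d-y^*),\qquad u^*=F(p^*),\tag{2}
$$

where

$$
F(t)=\max\{a,\min\{b,\alpha^{-1}\operatorname{sgn}(t)(|t|-\beta)_+\}\}.
$$

The kinks of $F$ form the set $\mathcal K=\{\alpha a-\beta,-\beta,\beta,\beta+\alpha b\}$. We call $\{x:p^*(x)\in\mathcal K\}$ the *switching set*.

**Definition 1.** A *decoupled discretization* of size $N$ consists of nonzero functions $\phi_1,\dots,\phi_N\in L^2(\Omega)$ and proper, lower semicontinuous, convex functions $g_1,\dots,g_N$ on $\mathbb R$, all independent of $y_d,y_r$. Write $Ez=\sum_i z_i\phi_i$. The discretization is *$\kappa$-stable*, where $\kappa>0$, if

$$
z\mapsto\sum_{i=1}^Ng_i(z_i)-\frac\kappa2\|Ez\|^2
$$

is convex. The $\phi_i$ and $g_i$ may be random, with $N$ and $\kappa$ deterministic.

Piecewise constant controls are $\alpha$-stable. So are piecewise linear controls with nodal quadrature for both norms. The scheme of [3] keeps the consistent mass matrix in the Tikhonov term, so among our lower bounds only Theorem 4(b) applies to it.

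Let $S_h$ be a deterministic, bounded, self-adjoint operator on $L^2(\Omega)$, for example a finite element solution operator or $S$ itself. The discrete problem is

$$
\min_{z\in\mathbb R^N}\ \frac12\|S_h(Ez+y_r)-y_d\|^2+\sum_{i=1}^Ng_i(z_i).\tag{3}
$$

Stability makes each $g_i$ strongly convex. Hence $f_i=(\partial g_i)^{-1}$ is a Lipschitz function on $\mathbb R$, and (3) has a unique solution $z_N$. The control $u_N=Ez_N$ satisfies

$$
p_N=S_h\big(y_d-S_h(u_N+y_r)\big),\qquad u_N=T_N(p_N),\qquad T_N(p):=\sum_if_i\big((p,\phi_i)\big)\phi_i.
$$

Monotonicity of the subdifferential of the function in Definition 1 gives

$$
(T_N(p)-T_N(q),p-q)\ge\kappa\|T_N(p)-T_N(q)\|^2.\tag{4}
$$

As in [7], we recover the control as $F(p_N)$. It is admissible, and $\|F(p_N)-u^*\|\le\alpha^{-1}\|p_N-p^*\|$.

### 2.1. Two Discretizations

Let $\{\mathcal T_h\}$ be regular, quasi-uniform triangulations of $\Omega$. Let $\Pi$ be the $L^2$-projection onto discontinuous piecewise polynomials of degree $k\ge1$. On each element $T$, take a quadrature rule $Q_T$ that is exact on $\mathcal P_{2k}$, with nodes $x_i\in T$ and weights $\omega_i>0$. Finally, let $\tilde F$ be nondecreasing with Lipschitz constant at most $1/\kappa$. The convex conjugate $\tilde g$ of $t\mapsto\int_0^t\tilde F$ is then $\kappa$-strongly convex.

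For each node $x_i$ of $T$, define $\phi_i\in\mathcal P_k(T)$, extended by zero, and $g_i$ by

$$
(\phi_i,q)=\omega_iq(x_i)\quad\forall q\in\mathcal P_k(T),\qquad g_i=\omega_i\tilde g.
$$

Exactness on $\mathcal P_{2k}$ and the Cauchy–Schwarz inequality give $\|Ez\|^2\le|z|_\omega^2:=\sum_i\omega_iz_i^2$. The discretization is therefore $\kappa$-stable, and

$$
(T_N(p),v)=\sum_{T\in\mathcal T_h}Q_T\big[\tilde F(\Pi p)\,\Pi v\big].\tag{5}
$$

If $\tilde F=F$, then $\tilde g(z)=\frac\alpha2z^2+\beta|z|+\delta_{[a,b]}(z)$, where $\delta_{[a,b]}$ is the indicator function. This is ordinary quadrature of the control cost.

**Scheme A (random nodes).** Take $k=2$, $\tilde F=F$ and $\kappa=\alpha$. Fix a positive rule of degree 8 for the uniform probability measure on the unit sphere of $\mathbb C^{n+1}=\mathbb R^{2n+2}$. For each $T$, independently, apply a Haar-distributed orthogonal matrix to its nodes. Send each resulting node $\zeta$ to the point of $T$ with barycentric coordinates $(|\zeta_0|^2,\dots,|\zeta_n|^2)$, and multiply the weights by $|T|$.

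This quadratic map carries the uniform measure on the sphere to the uniform measure on $T$. Every realization of $Q_T$ is thus exact on $\mathcal P_4$, and

$$
\mathbb E\,Q_T[f]=\int_Tf\,dx\qquad\forall f\in C(T).\tag{6}
$$

For the second scheme we need a smooth step function.

**Lemma 1.** *There is $\sigma\in C^\infty(\mathbb R)$ such that $0\le\sigma\le2$, $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\int_0^1(\sigma-1)t^j\,dt=0$ for $j=0,\dots,4$.*

**Proof.** Fix $\psi_0,\dots,\psi_4\in C_c^\infty(1/2,1)$ with $\int\psi_it^j\,dt=\delta_{ij}$. For $0<\delta<1/2$, let $\sigma_0$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[\delta,\infty)$. The numbers $m_j=\int_0^1(1-\sigma_0)t^j\,dt$ lie in $[0,\delta]$. For small $\delta$, the function $\sigma=\sigma_0+\sum_jm_j\psi_j$ has all the stated properties. $\square$

Put $R(t)=\int_{-\infty}^t\sigma-t_+$. This Lipschitz function is supported in $[0,1]$, and integration by parts gives

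$$
\int R(t)t^j\,dt=0,\qquad j=0,1,2,3.\tag{7}
$$

Let $s_c=1$ for $c\in\{\alpha a-\beta,\beta\}$ and $s_c=-1$ for the other two kinks. Near $c\in\mathcal K$ we have $F(t)=F(c)+\alpha^{-1}s_c(s_c(t-c))_+$. For $0<w<\frac\alpha2\min\{|a|,b\}$, define

$$
F_w(t)=F(t)+\frac w\alpha\sum_{c\in\mathcal K}s_cR\Big(\frac{s_c(t-c)}w\Big).
$$

Then $F_w$ is smooth, $0\le F_w'\le2/\alpha$, and $|F_w^{(j)}|\le C_jw^{1-j}$ for $j\ge1$. It differs from $F$ only where $F$ is strictly increasing. In particular, $F_w$ vanishes on $[-\beta,\beta]$ and takes values in $[a,b]$.

**Scheme B (modified thresholding).** Fix an integer $m\ge5$. Take $k=4$, affine images of one positive rule that is exact on $\mathcal P_{m+3}$, and

$$
\tilde F=F_w,\qquad w=h^{2m/(2m+7)},\qquad\kappa=\alpha/2.
$$

In both schemes, $N$ is comparable to $h^{-n}$.

### 2.2. Numerical Computation of the Discrete Solution

We move $\frac\kappa2|z|_\omega^2$ from the control cost to the smooth part of (3), and apply the ADMM with penalty parameter $\kappa$. The quadratic terms in the $z$-subproblem cancel, so $\tilde g$ is never evaluated.

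**Algorithm 1.** ADMM for Schemes A and B

*Input:* $z^0,\lambda^0\in\mathbb R^N$. For $j=0,1,\dots$, perform the following steps.

*Step 1.* Compute the minimizer $u^{j+1}\in\mathbb R^N$ of

$$
\tfrac12\|S_h(Eu+y_r)-y_d\|^2+\tfrac\kappa2|u|_\omega^2+\langle\lambda^j,u\rangle_\omega+\tfrac\kappa2|u-z^j|_\omega^2.
$$

*Step 2.* Set $z^{j+1}=\tilde F(\lambda^j+\kappa u^{j+1})$ componentwise.

*Step 3.* Set $\lambda^{j+1}=\lambda^j+\kappa(u^{j+1}-z^{j+1})$.

The classical contraction argument [20] applies.

**Proposition 1.** *The iterates $z^j$ converge R-linearly to $z_N$ in $|\cdot|_\omega$, with factor $(\|S_h\|^2+\kappa)/(\|S_h\|^2+2\kappa)$.*

**Proof.** Let $A=E^*S_h^2E$, with the adjoint taken for $\langle\cdot,\cdot\rangle_\omega$. Then $0\le A\le\|S_h\|^2$. For $j\ge1$, the vector $s^j=\lambda^j+\kappa z^j$ satisfies $z^j=\tilde F(s^j)$. Eliminating $u^{j+1}$ gives

$$
s^{j+1}=\tfrac12s^j+\tfrac12A(A+2\kappa)^{-1}\big(s^j-2\kappa\tilde F(s^j)\big)+\text{const}.
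$$

The map $t\mapsto t-2\kappa\tilde F(t)$ is nonexpansive, so this iteration contracts with the stated factor. At its fixed point, $u=z$ and $s=E^*S_h(y_d-S_h(Ez+y_r))$. Together with $z=\tilde F(s)$, this is the optimality condition of (3). $\square$

## 3. Convergence Analysis

Put $G_h=S_h^2$ and define

$$
\rho=T_N(p^*)-F(p^*),\qquad e_h=S_h\big(y_d-S_h(u^*+y_r)\big)-p^*.
$$

The residual $\rho$ is caused by the discretization of the control. The term $e_h$ is the error of two linear solves at the fixed control $u^*$. It also occurs in variational discretization, and it vanishes for $S_h=S$.

**Lemma 2.** *For every $\kappa$-stable decoupled discretization, with $K=1+\|S_h\|^2/\kappa$,*

$$
K^{-1}\|e_h-G_h\rho\|\le\|p_N-p^*\|\le K\|e_h-G_h\rho\|.
$$

**Proof.** Let $e=p_N-p^*$ and $d=T_N(p_N)-T_N(p^*)$. Then $e+G_hd=e_h-G_h\rho$. By (4), $\kappa\|d\|\le\|e\|$, which proves the first inequality. Since $G_h\ge0$, we also have $\kappa\|d\|^2\le(d,e)\le(d,e_h-G_h\rho)$. Hence $\kappa\|d\|\le\|e_h-G_h\rho\|$, which proves the second. $\square$

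In the rest of this section we write $p=p^*$ and assume $\|y_d\|_{H^1}+\|y_r\|_{H^1}\le M$. Constants may depend on $M$, on the fixed quantities in (1), and on the mesh regularity.

The function $p$ is bounded in $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$ and vanishes on $\partial\Omega$. Thus $|p|\le\beta/4$ outside a convex open set $D\Subset\Omega$ that depends on the data only through $M$. For small $h$, both $|p|$ and $|\Pi p|$ are less than $\beta$ on every element not contained in $D$. These elements contribute nothing to the residuals below, so we omit them.

Interior regularity gives $\|p\|_{H^3(D)}\le C$. Moreover, for $f\in L^2(\Omega)$,

$$
\|Gf\|_{H^4(D)}+\|Gf\|_{L^\infty(\Omega)}\le C\|f\|,\qquad\|Gf\|\le C\|f\|_{L^1(\Omega)},\tag{8}
$$

where the last bound follows by duality.

The next lemma rests on Savaré's observation [21] that the positive part of a function with bounded Hessian again has bounded Hessian.

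**Lemma 3.** *With no assumption on the switching set, $\|(I-\Pi)F(p)\|\le Ch^{3/2}$.*

**Proof.** The function $F(p)$ is a linear combination of four functions $(\pm p-c)_+$ with $c\ge\beta$. By symmetry it suffices to treat $(p-c)_+$.

Approximate $(t-c)_+$ uniformly by smooth convex functions $\ell$ that vanish for $t\le c$ and satisfy $0\le\ell'\le1$. Since $\ell'(p)$ has compact support in $D$,

$$
\int\ell''(p)|\nabla p|^2\,dx=-\int\ell'(p)\Delta p\,dx\le C.
$$

Thus $\nabla^2\ell(p)=\ell''(p)\nabla p\otimes\nabla p+\ell'(p)\nabla^2p$ is bounded in $L^1$. Also, $\nabla\ell(p)$ is bounded in $L^\infty$, because $H^3(D)\subset W^{1,\infty}(D)$. The Bramble–Hilbert lemma shows that $(I-\Pi)\ell(p)$ is $O(h^2)$ in $L^1$ and $O(h)$ in $L^\infty$. It is therefore $O(h^{3/2})$ in $L^2$, uniformly in $\ell$, and we may pass to the limit. $\square$

**Theorem 1.** *Let $\|y_d\|_{H^1}+\|y_r\|_{H^1}\le M$ and $\|S-S_h\|\le C_0h^2$. There are $C,h_0>0$, depending on the data only through $M$, such that Scheme A satisfies*

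$$
\big(\mathbb E\|p_N-p^*\|^2\big)^{1/2}\le C\big(h^{(n+3)/2}+\|e_h\|\big)\qquad\text{for }h\le h_0.
$$

**Proof.** Write $\rho=\rho_0+\sum_T\rho_T$, where

$$
\rho_0=\Pi\big(F(\Pi p)-F(p)\big)-(I-\Pi)F(p),\qquad\rho_T=\mathbf 1_T\big(T_N(p)-\Pi F(\Pi p)\big).
$$

The first term of $\rho_0$ is $O(h^3)$ in $L^2$. Since $\|G(I-\Pi)\|=\|(I-\Pi)G\|\le Ch^2$, Lemma 3 gives

$$
\|\rho_0\|\le Ch^{3/2},\qquad\|G\rho_0\|\le Ch^3.
$$

By (5) and (6), the $\rho_T$ are independent and have mean zero. Put $r=(I-\Pi)F(\Pi p)$. Lemma 3 and the Lipschitz continuity of $F$ give $\|r\|\le Ch^{3/2}$. For $q\in\mathcal P_2(T)$, exactness on $\mathcal P_4$ yields

$$
(\rho_T,q)=Q_T[rq]\le Q_T[r^2]^{1/2}\|q\|_{L^2(T)}.
$$

Taking $q=\rho_T$ and using (6), we obtain $\sum_T\mathbb E\|\rho_T\|^2\le\|r\|^2\le Ch^3$. In particular, $\mathbb E\|\rho\|^2\le Ch^3$.

By (8), $\|G\rho_T\|^2\le Ch^n\|\rho_T\|^2$. Independence and $n\le3$ now give

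$$
\mathbb E\|G\rho\|^2=\|G\rho_0\|^2+\sum_T\mathbb E\|G\rho_T\|^2\le C(h^6+h^{n+3})\le Ch^{n+3}.
$$

Finally, $\|G-G_h\|\le Ch^2$, so $\mathbb E\|(G-G_h)\rho\|^2\le Ch^7$. Lemma 2 completes the proof. $\square$

For Scheme B we require a regular switching set.

**Assumption 1.** *The data satisfy $\|y_d\|_{H^3}+\|y_r\|_{H^1}\le M$. For some $\nu\in(0,\beta/2)$, we have $|\nabla p^*|\ge\nu$ wherever $\operatorname{dist}(p^*,\mathcal K)\le\nu$.*

By compactness, such a $\nu$ exists whenever $\nabla p^*\ne0$ on the switching set. Since $u^*\in H^1(\Omega)$, interior regularity applied twice in (2) gives $\|p\|_{H^5(D)}\le C$.

**Theorem 2.** *Let Assumption 1 hold and let $\|G-G_h\|\le C_0h^4$. For each $m\ge5$ there are $C,h_0>0$, depending on the data only through $M$ and $\nu$, such that Scheme B satisfies*

$$
\|p_N-p^*\|\le C\big(h^{11m/(2m+7)}+\|e_h\|\big)\qquad\text{for }h\le h_0.
$$

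The exponent exceeds 3 already for $m=5$, and it tends to $11/2$ as $m\to\infty$. The condition on $G_h$ holds for $S_h=S$. It also holds for finite elements of degree at least three whenever $G$ maps $L^2(\Omega)$ into $H^4(\Omega)$, as for the Laplacian on a box. This follows from $G-G_h=S(S-S_h)+(S-S_h)S-(S-S_h)^2$.

**Proof.** Note that $h/w\to0$ and $(h/w)^m=w^{7/2}$. By Lemma 2, it suffices to show

$$
\|\rho\|\le Cw^{3/2},\qquad\|G\rho\|\le Cw^{11/2}.\tag{9}
$$

Let $\chi\in C_c^\infty(-\nu,\nu)$ equal 1 on $[-\nu/2,\nu/2]$. For $c\in\mathcal K$, the vector field

$$
X_c=s_c\,\chi(p-c)\frac{\nabla p}{|\nabla p|^2}
$$

has compact support in $D$ and is bounded in $H^4(D)$. For $0<t\le\nu/2$, let $q_t$ be the truncation of $s_c(p-c)$ to $[-t,t]$. Then

$$
|\{|p-c|<t\}|=\int X_c\cdot\nabla q_t\,dx=-\int q_t\operatorname{div}X_c\,dx\le Ct.\tag{10}
$$

Call $T\subset D$ a *layer element* if $\operatorname{dist}(p(x),\mathcal K)\le2w$ for some $x\in T$. Since $p$ is Lipschitz on $D$, (10) shows that the layer elements have total measure at most $Cw$. For small $h$, we have $|p-\Pi p|\le Ch\le w$. On every other element, $p$ and $\Pi p$ therefore take values in one interval on which $F_w=F$ is affine.

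Decompose

$$
\rho=\underbrace{T_N(p)-\Pi F_w(\Pi p)}_{\rho_1}+\underbrace{\Pi\big(F_w(\Pi p)-F_w(p)\big)}_{\rho_2}+\underbrace{(\Pi-I)F_w(p)}_{\rho_3}+\underbrace{F_w(p)-F(p)}_{\rho_4}.
$$

Both $\rho_1$ and $\rho_2$ vanish outside the layer elements. Hence (8) gives

$$
\|G\rho_i\|\le Cw^{1/2}\|\rho_i\|,\qquad i=1,2.\tag{11}
$$

*The term $\rho_1$.* Since $H^5(D)\subset C^3(\bar D)$, the elementwise derivatives of $\Pi p$ up to order three are bounded. Its fourth derivatives are at most $C/h\le Cw^{-3}$, and the higher ones vanish. Thus $|\nabla^j\Pi p|\le Cw^{1-j}$ for $j\ge1$, and the chain rule gives $|\nabla^mF_w(\Pi p)|\le Cw^{1-m}$.

On a layer element, $F_w(\Pi p)$ is consequently a polynomial of degree $m-1$ plus a remainder $r$ with $|r|\le Cw(h/w)^m=Cw^{9/2}$. For $q\in\mathcal P_4(T)$, exactness on $\mathcal P_{m+3}$ gives

$$
\int_T\rho_1q\,dx=Q_T[rq]-\int_Trq\,dx\le Cw^{9/2}|T|^{1/2}\|q\|_{L^2(T)}.
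$$

Taking $q=\rho_1$ and summing over the layer, we get $\|\rho_1\|\le Cw^5$.

*The term $\rho_2$.* The functions $F_w$ are uniformly Lipschitz and $p\in H^5(D)$, so $\|\rho_2\|\le Ch^5$. By (11), both $\rho_1$ and $\rho_2$ satisfy (9).

*The term $\rho_3$.* It is $O(h)$ pointwise on the layer elements, and $O(h^5)$ in $L^2$ on the others. Hence $\|\rho_3\|\le Chw^{1/2}$. By (8),

$$
(G\rho_3,f)=(\rho_3,(I-\Pi)Gf)\le Ch^5w^{1/2}\|f\|,
$$

so $\rho_3$ satisfies (9).

*The term $\rho_4$.* Estimate (10) gives $\|\rho_4\|\le Cw^{3/2}$. By (7), $R$ is the fourth derivative of a function $V\in C^4(\mathbb R)$ supported in $[0,1]$. Fix $c\in\mathcal K$, and set

$$
\tau=s_c(p-c)/w,\qquad\mathcal Av=-\operatorname{div}(X_cv).
$$

For $w\le\nu/2$, we have $wX_c\cdot\nabla\tau=1$ on $\{0\le\tau\le1\}$. Four integrations by parts give

$$
\int R(\tau)v\,dx=w^4\int V(\tau)\mathcal A^4v\,dx,\qquad v\in H^4(D).
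$$

Multiplication by an $H^4(D)$ function is bounded on $H^j(D)$ for $0\le j\le4$, since $n\le3$. Therefore $\|\mathcal A^4v\|_{L^2(D)}\le C\|v\|_{H^4(D)}$. Also, $\|V(\tau)\|\le Cw^{1/2}$ by (10). Taking $v=Gf$ and summing over $c$, we obtain

$$
|(G\rho_4,f)|\le Cw\cdot w^4\cdot w^{1/2}\|f\|.
$$

This proves (9). $\square$

## 4. Constructed Examples and Order Barriers

In this section $S_h=S$, so the whole error comes from the discretization of the control. As in [3, Algorithm 4], we construct problems from their solutions. For $p\in C_c^\infty(\Omega)$, put

$$
y_d=Lp,\qquad y_r=-F(p).\tag{12}
$$

By (2), $y^*=0$ and $p^*=p$. The desired state is smooth and the source term is Lipschitz, so these data belong to $H^3\times H^1$. We write $\tilde x=(1,x)\in\mathbb R^{n+1}$ and use $\operatorname{avg}$ for a mean value.

**Example 1.** Let $B\Subset\Omega$ be a ball. Choose $\bar p,\chi\in C_c^\infty(\Omega)$ with $\bar p=\beta$ and $\chi=1$ on $B$. Use (12) with

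$$
p_\xi(x)=\bar p(x)+\chi(x)\,\xi\cdot\tilde x,\qquad\xi\in\mathbb R^{n+1},\quad|\xi|\le r_0.
$$

Here $r_0>0$ is any radius so small that $F(p_\xi)=\alpha^{-1}(\xi\cdot\tilde x)_+$ on $B$.

Each term of $T_N(p_\xi)$ depends on $\xi$ through a single linear form. The next lemma shows how this limits the accuracy, whatever the scalar costs are.

**Lemma 4.** *Let $v\in C_c^\infty(\mathbb R^n)$ be nonnegative and nonzero, and put $\Phi(\xi)=\int(\xi\cdot\tilde x)_+v(x)\,dx$. There is $c>0$ such that, for all $N\ge1$, all unit vectors $\theta_i\in\mathbb S^n$ and all continuous functions $\ell_i$,*

$$
\operatorname*{avg}_{|\xi|\le1}\Big|\Phi(\xi)-\sum_{i=1}^N\ell_i(\theta_i\cdot\xi)\Big|^2\ge cN^{-(n+3)/n}.
$$

**Proof.** Give $\mathbb S^n$ its uniform probability measure. The substitution $\theta=\tilde x/|\tilde x|$ gives $\Phi(\xi)=\int(\theta\cdot\xi)_+\,d\mu(\theta)$. Here $\mu$ is a positive measure of mass $m_0>0$ whose density is bounded by some $m_1$.

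Put $\lambda=(n+1)/2$. If $\xi$ is uniform in the unit ball, then $\theta\cdot\xi$ has density $\varpi(t)=c_n(1-t^2)^{n/2}$. The orthonormal polynomials $U_k$ for $\varpi$ are multiples of the Gegenbauer polynomials $C_k^\lambda$. Let $\mathcal H_k\subset L^2(\mathbb S^n)$ consist of the restrictions of all homogeneous polynomials of degree $k$. Its dimension is $d_k=\binom{k+n}n=C_k^\lambda(1)$.

We use two standard facts [17,22]. The reproducing kernel of $\mathcal H_k$ is $C_k^\lambda(\theta\cdot\theta')$, and

$$
\operatorname*{avg}_{|\xi|\le1}U_j(\theta\cdot\xi)U_k(\theta'\cdot\xi)=\delta_{jk}\,d_k^{-1}C_k^\lambda(\theta\cdot\theta').
$$

The first follows by adding the kernels of the spherical harmonics of degrees $k,k-2,\dots$. The second is the Funk–Hecke formula on $\mathbb S^{n+2}$, whose uniform measure projects to that of the ball.

Expand $t_+=\sum_k\tau_kU_k(t)$ and $\ell_i=\sum_k\ell_{i,k}U_k$, and put $\mu_k=\tau_k\mu-\sum_i\ell_{i,k}\delta_{\theta_i}$. The mean square in the lemma equals

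$$
\sum_k\frac1{d_k}\iint C_k^\lambda(\theta\cdot\theta')\,d\mu_k\,d\mu_k=\sum_k\frac1{d_k}\sup_{0\ne P\in\mathcal H_k}\frac{\big(\int P\,d\mu_k\big)^2}{\|P\|_{L^2(\mathbb S^n)}^2}.\tag{13}
$$

Let $k=2j$ with $d_j\ge2m_1N/m_0$. The elements of $\mathcal H_j$ that vanish at every $\theta_i$ form a space of dimension at least $d_j-N$. Take an orthonormal basis $\{q_l\}$ of this space, and put

$$
P=d_j^{-1}\sum_lq_l^2\in\mathcal H_k.
$$

The squares of a full orthonormal basis of $\mathcal H_j$ sum to $d_j$ at every point. Hence $0\le P\le1$, and the mean of $1-P$ is at most $N/d_j$. It follows that

$$
\int P\,d\mu\ge m_0-m_1N/d_j\ge m_0/2.
$$

Since $P(\theta_i)=0$ for all $i$, the $k$th term of (13) is at least $m_0^2\tau_k^2/(4d_k)$.

It remains to estimate $\tau_k$. The Gegenbauer equation is $((1-t^2)\varpi U_k')'=-\Lambda_k\varpi U_k$, with $\Lambda_k=k(k+2\lambda)$. Green's identity on $[0,1]$ for the eigenfunctions $U_k$ and $t$ gives

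$$
\tau_k=-\frac{\varpi(0)U_k(0)}{\Lambda_k-\Lambda_1},\qquad k\ge2.
$$

We have $|C_{2j}^\lambda(0)|=\binom{j+\lambda-1}j\asymp j^{\lambda-1}$ and $\int(C_k^\lambda)^2\varpi\,dt=\lambda d_k/(k+\lambda)\asymp k^{2\lambda-2}$. Thus $|U_k(0)|\ge c$ and $|\tau_k|\ge ck^{-2}$ for even $k\ge2$. Consequently, (13) is at least

$$
c\sum_{k\text{ even},\ k\ge CN^{1/n}}k^{-4-n}\ge c'N^{-(n+3)/n}.\qquad\square
$$

**Theorem 3.** *Let $S_h=S$ and $\kappa>0$.*

*(a) For the family in Example 1 there is $c>0$ such that every $\kappa$-stable decoupled discretization of size $N$, deterministic or random, satisfies*

$$
\operatorname*{avg}_{|\xi|\le r_0}\mathbb E\|p_N-p^*\|^2\ge cN^{-(n+3)/n}.
$$

*(b) For every sequence of such discretizations with sizes $N_j\to\infty$, there is a single problem of the form (12) for which*

$$
\limsup_{j\to\infty}N_j^{\gamma/n}\big(\mathbb E\|p_{N_j}-p^*\|^2\big)^{1/2}=\infty\qquad\text{for all }\gamma>(n+3)/2.
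$$

**Proof.** (a) Fix a nonnegative, nonzero $v\in C_c^\infty(B)$. For $p^*=p_\xi$,

$$
(\rho,v)=\sum_{i=1}^N(\phi_i,v)f_i\big((p_\xi,\phi_i)\big)-\alpha^{-1}\Phi(\xi).
$$

Each $(p_\xi,\phi_i)$ is affine in $\xi$, and $\Phi$ is positively homogeneous. After rescaling $\xi$, Lemma 4 gives $\operatorname{avg}_\xi(\rho,v)^2\ge cN^{-(n+3)/n}$ for every realization. On the other hand, Lemma 2 gives

$$
|(\rho,v)|=|(G\rho,L^2v)|\le C\|p_N-p^*\|,\tag{14}
$$

where $L^2v=L(Lv)$. Taking expectations proves (a).

(b) Fix a closed ball $\bar B_0\subset\Omega$ with center $x_0$. Let $\mathcal X$ be the set of smooth functions $p$ supported in $\bar B_0$ for which $p-\beta$ vanishes to infinite order at $x_0$. In the $C^\infty$ topology, $\mathcal X$ is a nonempty complete metric space. Cutting off $p-\beta$ near $x_0$ shows that the functions equal to $\beta$ in a neighborhood of $x_0$ are dense in $\mathcal X$.

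By (4), the function

$$
\epsilon_j(p)=\big(\mathbb E\|G(T_{N_j}(p)-F(p))\|^2\big)^{1/2}
$$

is continuous on $\mathcal X$. For rational $\gamma>(n+3)/2$ and $l\in\mathbb N$, the set

$$
\mathcal X_{\gamma,l}=\{p\in\mathcal X:\epsilon_j(p)\le lN_j^{-\gamma/n}\text{ for all }j\}
$$

is therefore closed.

Suppose that it has an interior point. Then it has an interior point $\bar p$ that equals $\beta$ near $x_0$. Form Example 1 from this $\bar p$, with $\chi$ supported in $B_0\setminus\{x_0\}$. For sufficiently small $r_0$, the whole family lies in $\mathcal X_{\gamma,l}$. This contradicts (a) and Lemma 2 as $j\to\infty$.

By Baire's theorem, some $p\in\mathcal X$ belongs to none of the sets $\mathcal X_{\gamma,l}$. Lemma 2 gives the assertion for this $p$. $\square$

We now turn to regular switching sets. We may assume that $0\in\Omega$.

**Example 2.** Choose a smooth function $P_0$, supported in a small ball about 0, that takes values in $[0,\beta+\alpha b)$ and equals $\beta+x_1$ near 0. By Sard's theorem, there are arbitrarily small $s>0$ for which $\beta+s$ is a regular value of $P_0$. For such an $s$, put

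$$
\eta=\beta/(\beta+s),\qquad P(x)=\eta P_0(x+se_1).
$$

Then $\beta$ is a regular value of $P$, and $P=\beta+\eta x_1$ on $\{|x|\le2t_0\}$ for some small $t_0>0$. Use (12) with

$$
p_{O,t}(x)=P(O^{\mathsf T}x-te_1),\qquad O\in SO(n),\quad|t|\le t_0.
$$

These functions are rigid motions of $P$, so Assumption 1 holds with common $M$ and $\nu$. With $\theta=Oe_1$ and $B=\{|x|<t_0\}$,

$$
p^*=\beta+\eta(\theta\cdot x-t),\qquad u^*=\frac\eta\alpha(\theta\cdot x-t)_+\qquad\text{on }B.\tag{15}
$$

**Theorem 4.** *Let $S_h=S$ and consider the family in Example 2.*

*(a) Every discretization of the form (5) with $\tilde F=F$, $h<t_0/4$ and $N$ deterministic or random nodes satisfies*

$$
\operatorname*{avg}_{O,t}\mathbb E\|p_N-p^*\|^2\ge cN^{-(n+3)/n}.
$$

*(b) Let $u_N$ be chosen in any measurable way from a data-independent, possibly random subspace of $L^2(\Omega)$ of dimension at most $N$. Let $p_N=S(y_d-S(u_N+y_r))$. Then*

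$$
\operatorname*{avg}_{O,t}\mathbb E\|p_N-p^*\|^2\ge cN^{-11/n}.
$$

*In both cases, $c>0$ is independent of the discretization.*

**Proof.** It suffices to prove the bounds for each realization.

(a) Take a nonnegative, nonzero $v\in C_c^\infty(\{|x|<t_0/4\})$. Only elements inside $\{|x|<t_0/2\}$ contribute to (5), and $\Pi p^*=p^*$ on them. By (15),

$$
(\rho,v)=\frac\eta\alpha Z(-t,\theta),\qquad Z(\xi):=\sum_i\omega_i(\Pi v)(x_i)(\xi\cdot\tilde x_i)_+-\Phi(\xi).
$$

The function $Z$ is positively homogeneous. The substitution $\xi=r(-t,\theta)$ gives

$$
\int_{|\xi|\le1}Z^2\,d\xi=\frac1{n+3}\int_{\mathbb S^{n-1}}\int_{\mathbb R}\frac{Z(-t,\theta)^2}{(1+t^2)^{(n+3)/2}}\,dt\,d\theta.
$$

On each half-line $\pm t\ge t_0/2$, the function $t\mapsto Z(-t,\theta)$ is affine. By equivalence of norms on affine functions, the inner integral is at most $C\int_{-t_0}^{t_0}Z(-t,\theta)^2\,dt$. Lemma 4 and (14) prove (a).

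(b) We use an averaging argument of the kind familiar from $n$-widths [23]. Fix a nonzero $\psi_0\in C_c^\infty(\mathbb R^n)$. For $\delta=c_1N^{-1/n}$, with $c_1>0$ small, there are $2N$ translates of $\psi_0(x/\delta)$ with disjoint supports in $B$. Every $\psi$ in their span $W$ satisfies

$$
\|\nabla\psi\|\le C\delta^{-1}\|\psi\|,\qquad\|L^2\Delta\psi\|\le C\delta^{-6}\|\psi\|.\tag{16}
$$

The functions $\psi\in W$ for which $\Delta\psi$ is orthogonal to the control space form a subspace of dimension at least $N$. The operator $L^2\Delta$ is injective on $C_c^\infty(B)$. We can therefore choose $\psi_1,\dots,\psi_N$ in this subspace so that the functions $L^2\Delta\psi_j$ are orthonormal. By (16), $\|\psi_j\|\ge c\delta^6$.

Since $p_N-p^*=G(u^*-u_N)$, (15) gives

$$
(p_N-p^*,L^2\Delta\psi_j)=(u^*,\Delta\psi_j)=\frac\eta\alpha\mathcal R\psi_j(\theta,t),
$$

where $\mathcal R\psi(\theta,t)$ is the integral of $\psi$ over the hyperplane $\{\theta\cdot x=t\}$. For $\psi\in W$, this integral vanishes when $|t|\ge t_0$. The Fourier slice theorem and Plancherel's theorem yield

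$$
\operatorname*{avg}_{O,t}|\mathcal R\psi(\theta,t)|^2=c\int_{\mathbb R^n}|\hat\psi(\zeta)|^2|\zeta|^{1-n}\,d\zeta\ge c'\delta^{n-1}\|\psi\|^2.
$$

The last step is Jensen's inequality for $s\mapsto s^{-(n-1)/2}$, combined with the first bound in (16). Bessel's inequality now gives

$$
\operatorname*{avg}_{O,t}\|p_N-p^*\|^2\ge cN\delta^{n-1}\delta^{12}=c'N^{-11/n}.\qquad\square
$$

## 5. Conclusions

We have determined the accuracy that stable, data-independent decoupled discretizations of (1) can reach. Table 1 collects the results.

**Table 1.** Best uniform mean-square orders for the adjoint state, with exact linear solves and randomization allowed.

| Discretization | Bounded $H^1\times H^1$ data, any switching set | Assumption 1 |
|---|---|---|
| Quadrature (5) with $\tilde F=F$ | $(n+3)/2$ | $(n+3)/2$ |
| Any stable decoupled discretization | $(n+3)/2$ | $11/2$ (supremum) |

The lower bounds in the table hold for classes large enough to contain Examples 1 and 2, respectively. The upper bounds pass to the recovered control, and the corresponding discrete problems are solved by an ADMM with an explicit thresholding step.

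The results are asymptotic and concern fixed $\alpha>0$; we report no numerical experiments. We have not determined whether the endpoint $11/2$ is attained, what the best uniform deterministic order is for arbitrary switching sets, or whether Theorem 3 persists when $y_r$ is also required to be smooth.
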